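# Solving the Uniform Random Assignment Problem with $O(m^{1/3}\log^5 m)$ Shortest Route Computations

Claude

*Autonomous unpublished manuscript*

ABSTRACT

*The primal-dual assignment algorithm of Edmonds, Karp and Tomizawa, in the form given by Weintraub, alternates a shortest route computation with the choice of a largest set of independent admissible cells. It can need $m$ iterations on an $m\times m$ matrix. On random matrices Weintraub observed about $m^{1/2}$.*

*We give a simple rule for choosing the independent cells, and prove that with this rule $O(m^{1/3}\log^5 m)$ iterations suffice, in expectation and with probability $1-O(m^{-3})$. The costs are assumed independent and identically distributed, bounded below, and with a density lying between two positive constants near the lower end of their range. Uniform and exponential costs are included, and a fixed proportion of the arcs may be missing.*

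*The proof uses the exact distribution of the forest of shortest routes, together with estimates that hold simultaneously for all the states the algorithm could reach.*

## INTRODUCTION

Weintraub [16] proposed solving shortest route problems with unrestricted costs by the assignment algorithm of [6,15]. His case for this approach rested partly on an experiment. An iteration can increase the number of assigned rows by many units at once, and on random matrices of order 15 to 80 the number of iterations stayed below $m^{1/2}$. He attributed this to the absence of correlation among the columns. To our knowledge, no bound $o(m)$ has been proved for this algorithm on matrices with continuous random costs.

The algorithm leaves one choice open, since there are usually many largest sets of independent admissible cells. The customary choice reverses one route in each tree of shortest routes. We instead shift the marks along all the routes, following each route until it runs into another. The immediate gain is the same, but the trees are broken into pieces, which forces the prices to move in later iterations.

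We prove that, with this choice, the number of iterations is $O(m^{1/3}\log^5m)$ for uniform costs, and more generally under Assumption A below. The exponent is smaller than the observed one. It is also smaller than the exponent $1/2$ in the bounds on the number of phases of the Hopcroft–Karp and Gabow–Tarjan algorithms [9,10].

The main difficulty is that the algorithm examines the same costs many times, so they cannot be treated as new random variables at each iteration. However, after a shortest route computation the state is determined by the set of unassigned columns. If there are $k$ of them, only $\binom mk$ states are possible. Section 2 establishes properties that hold in all these states, and Section 3 derives the bound from them by a deterministic argument.

## 1. THE ASSIGNMENT ALGORITHM AND THE MARKING RULE

### a) The Assignment Algorithm:

Let $D=(d_{ij})$ be a nonnegative $m\times m$ matrix. Cells are *independent* if no two share a row or a column. We seek $m$ independent cells of least total cost.

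The algorithm keeps row prices $U_i\ge0$ and column prices $V_j$, with nonnegative *reduced costs*
$$r_{ij}=d_{ij}+U_i-V_j .$$
A cell is *admissible* if $r_{ij}=0$. A set of independent admissible cells is *marked*, and a row or column is called marked if it contains a mark. Unmarked rows are called *free* and have price zero.

We associate with this a network whose nodes are the rows and columns. An unmarked cell $(ij)$ gives an arc of length $r_{ij}$ from row $i$ to column $j$. A marked cell gives an arc of length zero from its column to its row.

1) Start with $U=V=0$ and no marks.

2) For each node $v$, find its distance $\Delta(v)$ from the set of free rows. Find also a forest of shortest routes rooted at these rows. Add $\Delta(v)$ to the price of $v$.

3) Call a node *active* if it lies on the route of the forest to some unmarked column. Define the *regret* of a column as its least reduced cost outside its parent row. Every active row erases its mark, if it has one, and marks its cell in the active child column of greatest regret.

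4) If all columns are marked, stop. Otherwise go to 2.

Steps 2 and 3 form an *iteration*. Step 2 keeps the reduced costs nonnegative, keeps the marks admissible, and makes all cells of the forest admissible. The final assignment is therefore optimal.

*Lemma 1: Step 3 produces independent admissible cells, and marked rows remain marked. The number of marks increases by the number of trees containing an unmarked column. If all admissible cells belong to the forest, the new marks form a largest set of independent admissible cells.*

*Proof:* A marked column has exactly one child, its marked row, so the two are active or inactive together. Every active row has an active child, and different rows have different children. Hence the new marks are independent. The newly marked rows are the active roots. In a tree with an active root all rows are now marked, and in any other tree all columns are marked. This gives the last assertion. ∎

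In the absence of ties, this is thus the algorithm of [16, Section 1a], with a particular choice of the independent cells. We omit the additional heuristic called Step 6′ there. The use of regrets goes back to Vogel's method [14], and also appears in the algorithm of Bertsekas [3].

### b) The Number of Iterations:

**Assumption A.** The entries of $D$ are independent, finite and nonnegative, with a common distribution that does not depend on $m$. On some interval $[0,x_0]$ this distribution has a density $f$ with $0<c_1\le f\le c_2$.

Beyond $x_0$ the distribution is arbitrary. For example, it may have an atom at a very large cost, representing missing arcs. A different lower end of the range is handled by subtracting a constant from all costs. Decreasing $x_0$, we assume $P(d_{ij}>x_0)\ge1/2$.

*Theorem 1: Under Assumption A, the following holds with probability $1-O(m^{-3})$. For every $k\ge m^{1/3}$, the algorithm above leaves at most $k$ columns unmarked after*
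$$O\big((m/k)^{1/2}\log^{13/2}m\big)$$
*iterations, and it terminates after $O(m^{1/3}\log^5m)$ iterations. The expected number of iterations is also $O(m^{1/3}\log^5m)$.*

Throughout, implied constants depend only on $x_0,c_1,c_2$, and $m$ is taken sufficiently large.

### c) Comparison to Other Approaches:

Gabow and Tarjan [9] use $O(m^{1/2}\log(mW))$ shortest route searches for arbitrary integer costs bounded by $W$. Their method requires scaling and approximate admissibility. For matchings without costs, Motwani [13] showed that the bound of [10] on the number of phases improves greatly on random graphs, because augmenting routes are short. Our analysis has to allow routes with a polynomial number of arcs.

Theorem 1 concerns the number of shortest route computations, and does not improve the best sequential running times. Karp [11] obtained expected time $O(m^2\log m)$ on random matrices by $m$ successive augmentations. Almost linear time is known for polynomially bounded integer costs by quite different methods [4].

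The theorem does not cover other marking rules, or the normal distribution also tested in [16]. We do not prove that the exponent $1/3$ is best possible.

## 2. PROBABILISTIC ANALYSIS

A *state* consists of prices and marks satisfying the conditions of Section 1a, with at least one free row. It is *settled* if every node can be reached from a free row by arcs of length zero. It is *low* if $V_j\le\theta$ for all $j$, where
$$\tau=\frac{18\ln m}{c_1m},\qquad \theta=(2\log_2m+1)\,\tau .$$
Step 2 always produces a settled state.

### a) The Size of the Prices:

The first estimate is an expansion argument of the kind used in [8,12].

*Lemma 2: With probability $1-O(m^{-3})$, every state is low.*

*Proof:* Call a cell *cheap* if $d_{ij}\le\tau$. Consider submatrices with $x\ge1$ rows and $y\ge1$ columns such that
$$\max(x,y)\ge m-2\min(x,y). \tag{1}$$
For $z=\min(x,y)$ there are at most $2(m+1)^{3z}$ of them. Each has at least $zm/3$ cells, and so has no cheap cell with probability at most $m^{-6z}$. With probability $1-O(m^{-3})$, all of them contain a cheap cell.

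Take any state. Let $x_n\ge1$ be the number of rows with $U_i\le n\tau$, and let $y_n$ be the number of columns with no cheap cell in these rows. The other $m-y_n$ columns have price at most $(n+1)\tau$. A marked row has price at most that of its column, and the free rows are as numerous as the unmarked columns. Hence $x_{n+1}\ge m-y_n$.

If $y_n\ge1$, then (1) fails for $x_n,y_n$. So either $x_{n+1}>2x_n$, or $m-x_{n+1}\le y_n<(m-x_n)/2$. Each alternative occurs at most $\log_2m$ times. Thus $y_n=0$ for some $n\le2\log_2m$, and all $V_j\le\theta$. ∎

### b) The Distribution of the Forest:

For a marked row $i$ of a settled state, let $\varphi(i)$ be the parent row of the column marked in row $i$. The map $\varphi$ has no cycle, a fixed point being counted as a cycle. Put $\kappa=(2c_2/c_1)^2$.

The next lemma conditions on a basis and its prices, in the manner of Dyer, Frieze and McDiarmid [5]. See also [2] for random basis trees of the assignment problem, and [1] for dual feasible trees with prescribed degrees.

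*Lemma 3: Fix a proper subset $C$ of the columns. With probability one there is at most one low settled state whose marked columns are $C$, and all its admissible cells belong to its forest. Its marks, its row prices and the prices of the columns in $C$ are determined by the entries in the columns of $C$.*

*Condition on the existence of this state, on its marks and on $U$, and number the rows so that $U_1\le\dots\le U_m$. Then:*

*i) The map $\varphi$ is independent of the unmarked columns. It is distributed as a family of independent choices $\varphi(i)$, conditioned to have no cycle. The distributions $q_i$ of these choices satisfy*
$$q_i(l)\le\kappa\,q_i(l')\qquad\text{whenever } l'\le l. \tag{2}$$

*ii) Given also $V$ and the forest, the entries outside the forest are independent. For $0\le x\le\theta$, each has reduced cost at most $x$ with probability at most $2c_2x$.*

*Proof:* An assignment of the columns of $C$ to distinct rows costs
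$$\sum_{j\in C}V_j-\sum_iU_i+\sum_{i\text{ unused}}U_i+\sum_{(ij)\text{ used}}r_{ij}.$$
The marks make the last two sums zero. An assignment avoiding row $i$ makes their total at least $U_i$, and equality is obtained by shifting the marks along the route to $i$. Thus $U_i$ is the increase in optimal cost caused by forbidding row $i$, which depends only on the columns of $C$. Also $V_j=\min_i(d_{ij}+U_i)$.

In a low state every admissible cell has $d_{ij}\le\theta\le x_0$. With probability one, the entries not exceeding $x_0$ satisfy no nontrivial linear relation with coefficients $0,\pm1$. An admissible cell outside the forest would close a circuit, or a chain between two free rows, with alternating sum zero. A marked row of price zero would also give such a chain. Both are therefore excluded. So $U$ determines the free rows, the forest and the marks.

Now fix the marks and a map $\varphi$ without cycles. If $(ij)$ is marked, then
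$$d_{ij}=V_j-U_i,\qquad d_{\varphi(i)j}=V_j-U_{\varphi(i)} .$$
These equations define a change of variables between the forest entries in $C$ and the prices of the marked rows and columns. When the nodes are ordered by depth it is triangular, with determinant $\pm1$. The remaining conditions on the columns of $C$ are that $U_i>0$ for marked rows, that $V_j\le\theta$, and that every other entry satisfies $d_{lj}>V_j-U_l$.

Write $S(x)=P(d_{ij}>x)$. For $x\le x_0$ put $\eta(x)=f(x)/S(x)$, with $\eta(x)=0$ for $x<0$. Let $Q(v)=\prod_lS(v-U_l)$. Integrating over the column prices and the other entries, we find that the joint density of $U$ and $\varphi$ is $\prod_{i\text{ marked}}w(i,\varphi(i))$, where
$$w(i,l)=\int_{\max(U_i,U_l)}^{\theta}\eta(v-U_i)\,\eta(v-U_l)\,Q(v)\,dv .$$
Take $q_i(l)$ proportional to $w(i,l)$, allowing $l=i$. The range of integration shrinks as $l$ increases, and $c_1\le\eta\le2c_2$ on $[0,\theta]$. This proves (2).

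The conditions on the unmarked columns involve only $U$ and their own entries, which proves i). For ii), each entry outside the forest is conditioned only to exceed $V_j-U_l\le\theta$, an event of probability at least $1/2$. ∎

The conditioning in i) can be removed at a small cost.

*Lemma 4: Independent choices satisfying (2) have no cycle with probability at least $(em)^{-\kappa}$.*

*Proof:* The marked rows are $k+1,\dots,m$ for some $k\ge1$. Consider them in decreasing order. At row $i$, reveal $\max(\varphi(l),i)$ for all $l\ge i$. This determines whether there is a cycle among the rows greater than $i$.

Suppose there is none. Following $\varphi$ from $i$, we come to a first row $l\ge i$ with $\varphi(l)\le i$. There is a cycle with least element $i$ exactly when $\varphi(l)=i$. By (2), the conditional probability of this is at most $\kappa/(\kappa+i-1)$. The probability of no cycle is therefore at least
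$$\prod_{i=2}^m\Big(1+\frac{\kappa}{i-1}\Big)^{-1}\ge(em)^{-\kappa}. \qquad ∎$$

### c) Routes of Nearly Admissible Cells:

Fix $K$ with $m^{1/3}\le K\le m$, and define
$$t=5K\ln m,\qquad L=\lfloor\log_2m\rfloor+1,\qquad N=2\lceil4\sqrt{mt}\,\rceil,$$
$$s_0=\lceil4\kappa LN\rceil,\qquad s=s_0+K,\qquad \delta=\frac1{\ln m},$$
$$p=\frac{K}{12e^{11}ms},\qquad \varepsilon=\frac{p}{6c_2}.$$
Then $s=O\big((mK)^{1/2}\log^{3/2}m\big)$, $mp\le1$ and $6\varepsilon\le\theta$. Moreover,
$$\theta/\varepsilon=O\big((m/K)^{1/2}\log^{7/2}m\big). \tag{3}$$

Call an arc *short* if its length is at most $3\varepsilon$. Call a cell *spare* if it lies outside the forest and has reduced cost at most $3\varepsilon$. For a set $A$ of rows, let $H(A)$ be the set of nodes from which a row of $A$, or an unmarked column, can be reached by short arcs. Routes with no arcs are allowed.

*Lemma 5: With probability at least $1-m^{-K}$, the following holds in every low settled state with at most $K$ unmarked columns. For every set $A$ of at most $2K$ rows, $H(A)$ contains at most $s$ rows, and its columns contain at most $t$ spare cells.*

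*Proof:* Fix $C$ and $A$. Condition as in Lemma 3, and also on the parents of the unmarked columns. By Lemma 3 ii), we may enlarge the set of spare cells so that each cell is spare with probability $p$, independently of the other cells and of $\varphi$. For the moment, take the choices $\varphi(i)$ to be independent.

We search backwards. The rows discovered at the start are those of $A$, the parents of the unmarked columns, and the rows of the spare cells in these columns. To *process* a discovered marked row $i$, reveal $\varphi(i)$ and the spare cells in its column, and declare all the corresponding rows discovered. Stop when no discovered marked row remains unprocessed, or when $s_0$ rows have been processed.

At most $sm$ cells are tested, and $smp\le K$. The number $X$ of spare cells found therefore satisfies
$$P(X>t)\le(eK/t)^t\le e^{-t}.$$

Call the processing of $i$ a *repetition* if $\varphi(i)$ had already been discovered. If $n$ rows are processed with $R$ repetitions, at most $3K+X+n-R$ rows are discovered. This number is at least $n$. So $X\le t$ implies $R\le2t$. We show that processing $s_0$ rows with so few repetitions is unlikely. We may assume $t\le m$, since otherwise $s_0>m$. Then $N\ge8t$.

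The function $l\mapsto\min_{l'\le l}q_i(l')$ is nonincreasing, and by (2) its sum is at least $1/\kappa$. It is thus a nonnegative combination of uniform distributions on initial segments. Each of these is at least one half of the uniform distribution on some segment $\{1,\dots,2^h\}$, with $0\le h<L$.

Consequently $\varphi(i)$ can be generated as follows. Toss a coin with success probability $1/(2\kappa)$. On success, choose $h$ with suitable probabilities, and take the next term of a sequence $\Sigma_h$ of independent uniform elements of $\{1,\dots,2^h\}$. On failure, draw from the remaining part of $q_i$.

By the Chernoff bound, $s_0$ tosses give at least $LN$ successes, except with probability $e^{-LN/4}\le e^{-t}$. In that case some sequence $\Sigma_h$ is used at least $N$ times. Every term equal to an earlier term of the same sequence is a repetition.

Suppose there are at most $2t$ such terms among the first $N$ of $\Sigma_h$. Then the first $N/2$ terms take at least $N/4$ different values. Given these terms, the number of the next $N/2$ that take one of these values is binomial, with mean at least $N^2/(8m)\ge8t$. It is at most $2t$ with probability at most $e^{-t}$.

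Thus, except with probability $(L+2)e^{-t}$, the search ends with $X\le t$ and with fewer than $s_0$ rows processed. It has then found all of $H(A)$, which contains in addition at most $K$ free rows.

By Lemma 4, conditioning on the absence of cycles multiplies the failure probability by at most $(em)^\kappa$. There are at most $(m+1)^{3K}$ pairs $C,A$, and $e^{-t}=m^{-5K}$. The lemma follows. ∎

### d) Near Ties in the Unmarked Columns:

Consider a low settled state with $k$ unmarked columns, where $K/2<k\le K$. A *blocking configuration* consists of:

i) a set $J$ of unmarked columns, with $|J|\ge k-\delta K$;

ii) for each $j\in J$, two different rows $a_j,b_j$ whose cells in column $j$ have reduced cost at most $3\varepsilon$;

iii) a set $Z$ of at most $2\delta K$ rows.

We require that the set $B$ of rows from which $\{a_j:j\in J\}\cup Z$ can be reached by short arcs has at most $s$ elements, and contains every $b_j$.

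*Lemma 6: With probability at least $1-me^{-K}$, no such state has a blocking configuration.*

*Proof:* Fix $C$, $J$ and $Z$, and condition on the entries in the columns of $C$. These determine $U$. No arc leaves an unmarked column, so they also determine $B$ for each choice of the rows $a_j$. The entries in the columns of $J$ retain their original independent distributions.

For one column $j\in J$, put $X_i=d_{ij}+U_i$. Let $\pi_a$ be the probability that $X_a\le\theta+3\varepsilon$ and that at most one $X_l$ is smaller than $X_a-3\varepsilon$. Condition on the positions and values of the two smallest $X_l$. Any further row is counted only if it lies within $3\varepsilon$ of the second smallest value and below $\theta+3\varepsilon$. This has probability at most $2c_2\cdot3\varepsilon=p$. Hence
$$\sum_a\pi_a\le2+mp\le3 .$$

Let $a\ne b$. Suppose that $\min_lX_l\le\theta$, and that $X_a$ and $X_b$ both lie within $3\varepsilon$ of this minimum. Then $X_a\le\theta+3\varepsilon$, and $X_l\ge X_a-3\varepsilon$ for all $l\ne b$. This event does not involve $X_b$, and has probability at most $\pi_a$. We also need $|X_b-X_a|\le3\varepsilon$, which has conditional probability at most $6c_2\varepsilon=p$.

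For fixed rows $a_j$ with $|B|\le s$, suitable rows $b_j\in B$ therefore exist with probability at most $\prod_{j\in J}sp\,\pi_{a_j}$. Summing over the $a_j$ gives at most
$$(3sp)^{|J|}\le\Big(\frac{K}{4e^{11}m}\Big)^{k-\delta K}\le e^K\Big(\frac{K}{4e^{11}m}\Big)^{k}.$$

There are at most $(2em/K)^k$ choices of $C$, at most $2^k$ of $J$, and at most $(m+1)^{2\delta K}\le e^{3K}$ of $Z$. The total for a given $k$ is at most $e^{4K-10k}\le e^{-K}$. Summing over $k$ proves the lemma. ∎

## 3. ANALYSIS OF THE ITERATIONS

Assume the conclusions of Lemmas 2, 5 and 6 for all values $K=m,m/2,m/4,\dots$ that are at least $m^{1/3}$. Assume also the assertions of Lemma 3 that hold with probability one. Together these have probability $1-O(m^{-3})$. The argument from here to the end of the proof of Theorem 1 is deterministic.

Let $P_n$ denote the prices and $M_n$ the marks after iteration $n$, and let $k_n$ be the number of unmarked columns. Both $M_{n-1}$ and $M_n$ are admissible at $P_n$. If $k_n>0$, the state $(M_n,P_{n+1})$ is low and settled.

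Let $\Phi_n$ be the value of the dual objective $\sum_jV_j-\sum_iU_i$ at $P_n$. With $\Delta=P_{n+1}-P_n$, we have
$$\Phi_{n+1}-\Phi_n=\sum_{j\text{ unmarked in }M_n}\Delta(j)\ \ge0. \tag{4}$$

*Stage* $K$ consists of the indices $n$ with $K/2<k_n\le K$. An index $n\ge1$ in this stage is called *slow* if $k_{n-1}-k_n\le\delta K$.

### a) A Single Iteration:

Let $j$ be unmarked in $M_n$. Then $j$ was active in iteration $n$. Let $b_j$ be its parent and $g_j$ its regret in that iteration. Let $a_j\ne b_j$ be a row attaining the regret. If $j$ was marked in $M_{n-1}$, we take its former row as $a_j$, and $g_j=0$.

Call $j$ *stuck* if
$$g_j\le\varepsilon,\qquad\Delta(a_j)\le2\varepsilon,\qquad\Delta(b_j)\le2\varepsilon .$$

*Lemma 7: i) If $g_j>\varepsilon$, then $\Delta(j)>\varepsilon$.*

*ii) If $n$ is slow, more than $\delta K$ of the columns unmarked in $M_n$ are not stuck.*

*Proof:* i) Row $b_j$ has marked a child $j'$ whose regret is at least $g_j$. The set $\{j,j',b_j\}$ contains no free row, and every arc entering it has length greater than $\varepsilon$.

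ii) Suppose the contrary, and let $J$ be the set of stuck columns. Let $Z$ consist of the roots newly marked in iteration $n$, and the rows $a_j$ of the unmarked columns that are not stuck. Then $|Z|\le2\delta K$. For $j\in J$, the cells $(a_jj)$ and $(b_jj)$ have reduced cost at most $3\varepsilon$ at $P_{n+1}$.

Start at $b_j$, with $j\in J$, and move towards the root in the forest of iteration $n$. Every row met is active. If it is not the root, it has erased its old mark, so there is now an arc from it to its parent column. If that column is marked in $M_n$, there is an arc from it to its own parent, and we continue.

We stop at the root, or at a row whose parent column $j'$ is unmarked. In the latter case the row is $a_{j'}$. Either way, we have followed arcs of length zero at $P_n$ to a row of $A=\{a_j:j\in J\}\cup Z$.

The distance $\Delta$ cannot increase along such arcs, so it is at most $2\varepsilon$ on the whole route. All arcs of the route are therefore short at $P_{n+1}$. Since $|A|\le2K$, Lemma 5 shows that at most $s$ rows can reach $A$ by short arcs. We have found a blocking configuration in $(M_n,P_{n+1})$, contrary to Lemma 6. ∎

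### b) A Sequence of Iterations:

A column that is not stuck need not contribute to (4), because only one of its two rows may rise in price. We show that this cannot go on for long. Put
$$\Gamma=\delta K\varepsilon/10 .$$

*Lemma 8: Let $n_0$ belong to stage $K$. Only $O(\log^2m)$ indices $n>n_0$ of this stage satisfy $\Phi_{n+1}-\Phi_{n_0+1}\le\Gamma$.*

*Proof:* We call $(M_{n_0},P_{n_0+1})$ the *initial* state. Let $r^0$ denote its reduced costs, and let $H=H(\emptyset)$ in this state. An *$H$-cell* is a cell with $r^0_{ij}\le3\varepsilon$ whose column belongs to $H$. Its row then belongs to $H$ also. The row and column of an initial mark are either both in $H$ or both outside it.

We first define a small set of cells to which the iterations will be charged. Suppose $H$ contains $h$ initial marks and $X\le t$ spare cells, and put $k=k_{n_0}$. There are exactly $2h+k+X$ $H$-cells. Each initially marked row of $H$ has at least two of them: its mark, and the first cell of a route to an unmarked column.

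Call a row of $H$ a *branch row* if it is initially free or has at least three $H$-cells. The branch rows contain at most $3(k+X)$ $H$-cells. Call a column *special* if it has an $H$-cell in a branch row. The special columns together contain at most
$$6(k+X)+X\le7(K+t) \tag{5}$$
$H$-cells.

Now take an index $n$ as in the statement, and let $\rho=P_n-P_{n_0+1}\ge0$. A cell admissible at $P_n$ has $r^0_{ij}=\rho(j)-\rho(i)$. Hence, for $M=M_{n-1}$ and for $M=M_n$,
$$\sum_{j\text{ unmarked in }M}\rho(j)+\sum_{(ij)\in M}r^0_{ij}=\Phi_n-\Phi_{n_0+1}\le\Gamma. \tag{6}$$
In particular, at most $\Gamma/(3\varepsilon)$ marks of $M$ have $r^0_{ij}>3\varepsilon$. Call these marks *heavy*.

The columns outside $H$ are exactly as numerous as the initially marked rows outside $H$. All these rows are marked in $M$, and their marks lie in columns outside $H$ unless they are heavy. It follows that at most $\Gamma/(3\varepsilon)$ columns outside $H$ are unmarked in $M$ or marked in a row of $H$.

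Call a row of $H$ *irregular* if it has a mark in $M_{n-1}$ or in $M_n$ that is not an $H$-cell. Such a mark is heavy or lies in a column outside $H$. So there are at most $4\Gamma/(3\varepsilon)$ irregular rows.

Consider the columns unmarked in $M_n$. By (6), at most $\Gamma/\varepsilon$ have $\rho(j)>\varepsilon$, and at most $\Gamma/(3\varepsilon)$ lie outside $H$. For any other such column $j$, the cell $(b_jj)$ is an $H$-cell.

If this column is not special, then $b_j$ was initially marked and has at most two $H$-cells. But $(b_jj)$, the mark of $b_j$ in $M_{n-1}$, and its mark in $M_n$ are three different cells. Thus $b_j$ is irregular, and it accounts for at most two columns $j$ of this kind.

Altogether, with at most
$$\Big(1+\frac13+\frac83\Big)\frac\Gamma\varepsilon=\frac{4\delta K}{10}$$
exceptions, the columns unmarked in $M_n$ are special and satisfy $\rho(j)\le\varepsilon$. By Lemma 7 i) and (4), at most $\delta K/10$ unmarked columns have $g_j>\varepsilon$.

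Suppose $n$ is slow. By Lemma 7 ii), more than $\delta K/2$ special columns $j$ have $\rho(j)\le\varepsilon$ and $g_j\le\varepsilon$, and are not stuck. For each of them choose $i\in\{a_j,b_j\}$ with $\Delta(i)>2\varepsilon$, and charge the cell $(ij)$. Its reduced cost at $P_n$ is at most $\varepsilon$, so
$$r^0_{ij}+\rho(i)\le\varepsilon+\rho(j)\le2\varepsilon .$$
It is therefore an $H$-cell in a special column. Moreover, the rise in price of row $i$ since the initial state is at most $2\varepsilon$ at $P_n$, and exceeds $2\varepsilon$ at $P_{n+1}$. Prices never decrease, so no cell is charged twice.

By (5), at most $14(K+t)/(\delta K)=O(\log^2m)$ of the indices considered are slow. At most $1/\delta$ are not slow, since each of those adds more than $\delta K$ marks. ∎

*Proof of Theorem 1:* Let $n_0$ be the first index of stage $K$, let $n$ be any index of the stage, and put $\rho=P_{n+1}-P_{n_0+1}$. For a cell $(ij)\in M_{n_0}$, the reduced cost at $P_{n+1}$ is $\rho(i)-\rho(j)\ge0$. All column prices lie in $[0,\theta]$. Hence
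$$\Phi_{n+1}-\Phi_{n_0+1}\le\sum_{j\text{ unmarked in }M_{n_0}}\rho(j)\le K\theta .$$

By Lemma 8, the dual objective gains more than $\Gamma$ in every block of $O(\log^2m)$ iterations within the stage. By (3), the length of the stage is therefore
$$O\Big(\Big(1+\frac{K\theta}{\Gamma}\Big)\log^2m\Big)=O\big((m/K)^{1/2}\log^{13/2}m\big).$$
Summing over the stages with $K>k$ proves the first assertion.

Now take $k=m^{1/3}\log^4m$. Every further iteration adds at least one mark, so the total is $O(m^{1/3}\log^5m)$. The algorithm never needs more than $m$ iterations, which gives the bound on the expectation. ∎

### c) Consequences:

i) Number of Elementary Calculations.

An iteration on the full matrix takes $O(m^2)$ calculations. Under Assumption A the expected total is thus $O(m^{7/3}\log^5m)$, asymptotically below the order $m^{2.5}$ reported in [16].

Cells of cost greater than $2\theta$ are neither admissible nor spare in any low state. The properties used in Section 3 are therefore unaffected if all these cells are given one very large cost. With high probability only $O(m\log^2m)$ cells remain. After one pass over the matrix, the iterations then take $O(m^{4/3}\log^7m)$ calculations in all, using the shortest route method of [7].

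ii) Random Networks with Negative Costs.

In the application of [16], the matrix holds the arc costs of a network and has zero diagonal. An optimal assignment gives a least costly set of disjoint circuits. Suppose that the arc costs have a negative lower end, and satisfy Assumption A once this value is subtracted. After the subtraction the diagonal is a positive constant.

Theorem 1 holds for these matrices too. In Lemma 2 each submatrix loses at most $z$ random cells, which does not affect the estimate.

For the other lemmas, take a matrix satisfying Assumption A and condition all its diagonal entries to exceed $2\theta$. This event has probability $\exp(-O(\log^2m))$, whereas the failure probabilities in Lemmas 5 and 6 are at most $m\exp(-m^{1/3})$. Their conclusions thus survive the conditioning. They do not depend on the values of the entries exceeding $2\theta$, so the diagonal may be replaced by the required constant, and Section 3 applies unchanged.
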